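# When One Trusted Sender Suffices: Collusion-Proof Unknown Item Discovery with Central Accuracy at Cost Polylogarithmic in the Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

Unknown item discovery asks a server to learn the frequent strings of $n$ clients without a dictionary. A trusted curator can do this under $(\epsilon,\delta)$-differential privacy with error $O(\log(1/\delta)/\epsilon)$, whatever the string length $L$. We obtain the same order of error from one round of plain shuffling. We assume public hash functions and one trusted party, the *seeder*, which receives nothing and only sends data-independent noise. For $\epsilon\le1$ and $\delta\le n^{-2}$, each client sends $\mathrm{poly}(L,1/\epsilon,\log(1/\delta))$ bits, and all parties run in polynomial time. Given an ideal shuffler, privacy is statistical and holds even if the server colludes with all clients but one. To our knowledge, earlier one-round protocols with statistical privacy under such collusion needed either communication exponential in $L$ or error growing with $L$. Our construction attaches an algebraic table to a noisy Count Mean Sketch. The table absorbs one copy of an item as if it were noise, yet exposes an item that occurs often. Our polynomial has large degree, and removing the seeder remains open.

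## 1. Introduction

Differential Privacy (DP) [2] is widely used to collect statistics from client devices. The items of interest, such as new words or URLs, often belong to no dictionary. We model this by $n$ clients who each hold a string in $\mathcal D=\{0,1\}^L$, and we write $f(d)$ for the number of clients holding $d$. A trusted curator can release the stability-based histogram [3]. It reports only items that occur, and its error $O(\log(1/\delta)/\epsilon)$ does not depend on $L$.

Jiang et al. [1] bring this accuracy to the Encryption-Shuffling-Analysis (ESA) framework by adding an auxiliary server. That server counts hashes of the items, adds noise, and forwards one ciphertext for each hash above a threshold. As they point out, it can test any guessed item against the hashes, and it sees the exact list of frequencies. They therefore suggest placing it with a trusted authority or in trusted hardware. We ask whether the helper needs to see anything at all.

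The obstacle is a dictionary attack. Suppose the server decodes by itself after one round of shuffling. If it controls some clients, it can take the honest messages, add reports for a guess $d$ one at a time, and count how many are needed before $d$ appears. This number must be noisy for each of the $2^L$ guesses. Using one noisy threshold per hash bucket does not help, because the server can measure that threshold with a second string from the same bucket.

Known protocols with statistical privacy under collusion respond in one of two ways. Some send noise for every string, at a cost of about $2^L$ messages [5, 6]. Others use sketches or segments, and their error bounds grow with $L$ [8, 9, 10]. Balcer and Cheu [5] asked whether domain-independent error is possible with less communication. We show that the cost can be polynomial in $L$, even under full client collusion, if one party is designated to send the noise.

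**Theorem 1 (Main result).** *Fix an integer $k\ge1$. Let $n\ge20$, $L\ge 1$, $0<\epsilon\le1$ and $0<\delta\le n^{-2}$. There is a one-round shuffle protocol with public hash functions and one honest, send-only seeder such that:*

1. *The server's view is $(\epsilon,\delta)$-DP for every honest client. This holds against an unbounded server that chooses the hash functions and controls all other clients.*
2. *If all parties follow the protocol, then with probability at least $0.9$ the server lists only items that occur, and*
$$\max_{d\in\mathcal D}|\hat f(d)-f(d)|=O\!\left(\frac{k\log(k/\delta)}{\epsilon}\right).$$
3. *Each client uses $\mathrm{poly}(L,1/\epsilon,\log(1/\delta))$ bits and time. The seeder and the server use $n^{1+1/k}$ times such a polynomial.*

When $L\ge\log(1/\delta)$ and $n\ge\log(1/\delta)/\epsilon$, this error is optimal up to a factor depending only on $k$. Indeed, the standard packing bound gives $\Omega(\log(1/\delta)/\epsilon)$ even for a trusted curator [4].

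Our contributions are as follows.

1. We introduce the Seeded Count Mean Sketch (SCMS). Its polynomial-size noise protects all $2^L$ items against dictionary attacks, and it still separates frequent items from absent ones.
2. We build from it a protocol for unknown domains that proves Theorem 1. The auxiliary server of [1] becomes a party that can send its messages before any data exists. The shuffler only shuffles.
3. We show that polynomial dependence on $L$ is necessary in this model. For long strings, discovery at threshold $T$ with polynomially many messages in total needs $\tilde\Omega(L/T)$ messages per client.

## 2. Preliminaries

### 2.1 Privacy Models

Random variables $V,V'$ are *$(\epsilon,\delta)$-close* if $\Pr[V\in A]\le e^\epsilon\Pr[V'\in A]+\delta$ for every event $A$, and likewise with $V$ and $V'$ exchanged. Closeness is preserved by post-processing. For independent pairs, the parameters add.

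In a *seeded shuffle protocol*, each client turns its item into a multiset of messages. The seeder has no input and produces another multiset. An ideal shuffler [14] gives the server the union of these multisets and nothing else. All parties use independent private coins and may read public coins. There is no secret setup.

**Definition 1 (Collusion-proof privacy).** Let $V_d$ be the union of the messages of the seeder and of one client holding $d$. The protocol is *$(\epsilon,\delta)$-collusion-proof* if $V_d$ and $V_{d'}$ are $(\epsilon,\delta)$-close for all $d,d'$ and every value of the public coins.

Adding the other clients' messages and coins is post-processing, whatever those clients do. Definition 1 therefore gives part 1 of Theorem 1.

### 2.2 Noise and Encoding Tools

Let $\mathrm{Lap}(\eta,B)$ be the distribution on $\{0,\dots,2B\}$ with weights proportional to $e^{-\eta|i-B|}$. If $Y\sim\mathrm{Lap}(\eta,B)$, then $Y$ and $Y+1$ are $(\eta,e^{-\eta B})$-close. We use two published results.

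- *Advanced composition* [16, Theorem 3.20]. A product of $q$ independent $(\eta,\delta_0)$-close pairs is $\big(\eta\sqrt{2q\lambda}+q\eta(e^\eta-1),\ q\delta_0+e^{-\lambda}\big)$-close for every $\lambda>0$.
- *List decoding* [17]. Given $s$ distinct points of $\mathbb F_q^2$, one can find in time $\mathrm{poly}(s,q)$ all polynomials of degree at most $L$ whose graphs contain more than $\sqrt{Ls}$ of the points.

By *$\kappa$ shares* of a bit $v$ we mean $\kappa$ uniform bits conditioned to have XOR $v$. A string is shared bit by bit, and each share is tagged with its position. The next lemma is the split-and-mix idea of Ishai et al. [15].

**Lemma 1 (Mixing).** *Let $\kappa'\ge\kappa\ge1$. The multiset of $\kappa$ shares of $v$ and $\kappa'$ shares of $v'$ is within total variation (TV) distance $2^{-\kappa/2}$ of the multiset of $\kappa+\kappa'$ shares of $v\oplus v'$.*

Let $\mathbb K$ be a finite field. A *fuse of strength $r$* holding $\rho\in\mathbb K$ is the $(r+1)\times(r+1)$ matrix with $\rho$ in the top left corner and zeros elsewhere. A *hit* adds $vw^{\top}$ for fresh uniform $v,w\in\mathbb K^{r+1}$. This adapts the rank-based encoding of capped sums of Halevi et al. [12].

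**Lemma 2 (Fuses).** *After a known number $h\le r$ of hits, $\rho$ can be read efficiently, except with probability $2/(|\mathbb K|-1)$. After more than $r$ hits, the matrix is within TV distance $1/(|\mathbb K|-1)$ of uniform, and we call the fuse blown.*

All proofs are in the appendices.

## 3. Related Works

### 3.1 Histograms in the Shuffle Model

Balcer and Cheu [5] achieve error $O(\log(1/\delta)/\epsilon^2)$ with up to $2^L+1$ messages per client. Later protocols communicate much less, but their error bounds grow at least like $\sqrt L$ [8, 9, 10]. None of these needs a designated party, and their privacy relies on many clients being honest.

Murakami et al. [6] resist full client collusion by letting the shuffler sample reports and add dummies for every item. The cost is linear in $2^L$. Their large-domain protocol [7] passes ciphertexts between the shuffler and the server three times and gives computational DP. We keep their collusion guarantee and need only the dummies.

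Bitansky et al. [11] show that every central mechanism can be realized in the shuffle model with statistical security, and efficiently so for $\mathsf{NC}^1$ and $\mathsf{NL}$. That result concerns a server acting alone, so it does not face the dictionary attack. The general collusion-resistant encodings of [12, 13] rely on obfuscation. Beimel et al. [23] obtain central accuracy with two rounds and an honest majority.

### 3.2 Data Collection with Unknown Domain

Local protocols split strings into fragments and lose accuracy as the strings grow [18, 26]. STAR [19] and Nebula [20] limit dictionary attacks through an online randomness server that evaluates a pseudorandom function for each client. Nebula also has a designated client send dummies. Poplar [21] and Hash-Prune-Invert [22] use two interacting servers. As in [1], these helpers process client messages, and their guarantees are computational.

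Besides the tools of Section 2.2, we use the layout of the Count Mean Sketch [18] and the hiding property of Shamir's secret sharing [24]. We locate structured positions from the linear relations of an interleaved word, an idea that goes back to Metzner and Kapturowski [25].

## 4. Seeded Count Mean Sketch

We first treat a small group of clients. A Count Mean Sketch with noise in every cell is private and estimates any fixed item well. It cannot discover items, because many of the $2^L$ absent items look frequent by chance.

We attach a table that exposes an item when it both looks frequent and is present. The absent items that look frequent then serve as decoys. If an attacker adds a guess and sees it exposed, this could be due to a victim's copy or to the noise.

**Parameters.** For $0<\epsilon\le1$ and $0<\delta\le1/2$, put
$$\lambda=\lceil\ln(50/\delta)\rceil,\qquad R=\lceil\lambda/\epsilon\rceil,\qquad m=2500R.$$
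Let $q$ be the least power of two with $q\ge(mL)^2$, and put
$$\eta=\frac{\epsilon}{10\sqrt{q\lambda}},\qquad B=\left\lceil\frac{\lambda+\ln q}{\eta}\right\rceil,\qquad M=2B+m,$$
$$p_j=\Pr[\mathrm{Lap}(\eta,B)\ge B-j],\qquad \tau=\left\lceil qp_1+\sqrt{q\lambda}\right\rceil.$$
Let $J\ge1$ be the number of instances of the sketch that will be run. Let $\mathbb F=\mathbb F_q$, and let $\mathbb K$ be its extension of degree $N=q^2+\lambda+\lceil\log_2J\rceil$.

### 4.1 Tables That Absorb an Item

A *cell* is a point $e=(t,z)\in\mathbb F^2$, and $t$ is its row. We read the bits of an item $d$ as the coefficients of a polynomial $d(t)$ of degree less than $L$. Its *curve* is $\Gamma_d=\{(t,d(t)):t\in\mathbb F\}$, with indicator function $\mathbf 1_d$. Two curves share fewer than $L$ cells. The function $u_d(t,z)=z-d(t)$ vanishes exactly on $\Gamma_d$.

Let $\mathcal P_D$ be the $\mathbb K$-span of the functions $t^iz^j$ on $\mathbb F^2$ with $i+Lj<D$. Note that $u_d\mathcal P_D\subseteq\mathcal P_{D+L}$. For a set $A$ of cells, let $\mathbb K^A$ be the space of functions that vanish outside $A$.

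A *table of load $a\le m$* is a tuple $c=(c_0,\dots,c_{m-a})$ of functions $\mathbb F^2\to\mathbb K$, called layers. For a *depth map* $g:\mathbb F^2\to\mathbb Z_{\ge0}$, define the linear space of tables
$$\mathcal S_a(g)=\prod_{r=0}^{m-a}\left(\mathcal P_{\tau+(a+r)L}+\mathbb K^{\{e\,:\,g(e)>r\}}\right).\tag{1}$$
Thus each layer is a low-degree polynomial, except that the first $g(e)$ layers are unconstrained at cell $e$. An item $d$ raises the load by one through the linear map
$$(\pi_dc)_r=c_{r+1}+u_d\,c_r,\qquad 0\le r<m-a.\tag{2}$$

**Lemma 3 (Absorption).** *Let $a<m$.*

1. *$\pi_d\,\mathcal S_a(g)=\mathcal S_{a+1}(\max\{0,g-\mathbf 1_d\})$.*
2. *If $g\ge1$ everywhere and $g=1$ on at most $\tau$ cells of $\Gamma_d$, then also $\pi_d\,\mathcal S_a(g)=\mathcal S_{a+1}(\max\{1,g-\mathbf 1_d\})$.*

We tie the depth to the sketch noise $Z$ by setting
$$g_Z(e)=\max\{1,\ B-Z(e)\}.$$
Noise alone never produces depth zero. Real items do, and enough cells of depth zero on one curve create visible linear relations in layer $0$. By part 2, however, up to $\tau$ such cells are invisible. One copy of $d$ then turns a uniform table for noise $Z$ into an *exactly* uniform table for noise $Z+\mathbf 1_d$.

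### 4.2 SCMS Framework

A client must apply $\pi_d$ to a table that it never sees, and the server must not learn the old table. We arrange this through erasure. The table is stored as a functional on the multiples of a polynomial. By blowing fuses, a client restricts that functional to multiples with one more linear factor.

For an array $W:\mathbb F^2\to\mathbb Z_{\ge0}$, let
$$P_{W,t}(X)=\prod_{b\in\mathbb F}(X-b)^{W(t,b)}.$$
Let $\partial_{b,r}(Q)$ be the coefficient of $(X-b)^r$ when $Q\in\mathbb K[X]$ is expanded around $b$.

There is one fuse of strength $r$ for each triple $(e,b,r)$, where $e=(t,z)$ is a cell, $b\in\mathbb F$ and $0\le r<M$. This fuse is *wired* to the cell $(t,b)$. Let $\Lambda$ be the total bit length of all fuses, and let $\kappa=2\lceil\log_2\Lambda\rceil+3\lambda$.

**Phase 1: Seeding.** The seeder draws $a_0\sim\mathrm{Lap}(\epsilon/6,6R)$. It also draws $Z(e)\sim\mathrm{Lap}(\eta,B)$ independently for every cell. It sends $\mathrm{Seed}(a_0,Z)$.

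> **Algorithm 1: $\mathrm{Seed}(a,Z)$**, for $0\le a\le m$ and $0\le Z\le M$.
>
> 1. Draw $c$ uniformly from $\mathcal S_a(g_Z)$.
> 2. For each cell $e=(t,z)$, consider the polynomials over $\mathbb K$ of degree at most $\deg P_{Z,t}+m-a$. Draw a uniform linear functional $\phi_e$ on them subject to $\phi_e\big(P_{Z,t}\cdot(X-z)^r\big)=c_r(e)$ for $0\le r\le m-a$.
> 3. Draw uniform pads $\rho_{e,b,r}\in\mathbb K$ and set $y_e=\phi_e+\sum_{b\in\mathbb F}\sum_{r<M}\rho_{e,b,r}\,\partial_{b,r}$.
> 4. Put $\rho_{e,b,r}$ in fuse $(e,b,r)$ and hit that fuse $Z(t,b)$ times. Let $F$ be the vector of all fuses.
> 5. Output the message $y=(y_e)_e$, then $Z(e)$ copies of each cell $e$, then $\kappa(a+1)$ shares of $F$.

**Phase 2: On-device operations.**

> **Algorithm 2: Client holding $d$.**
>
> 1. Output each cell of $\Gamma_d$ as a separate message.
> 2. Let $F'$ contain one fresh hit for each fuse wired to a cell of $\Gamma_d$, and zeros elsewhere. Output $\kappa$ shares of $F'$.

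**Phase 3: Shuffling.** The server receives the multiset of all messages.

**Phase 4: Server's decoding.**

> **Algorithm 3: Decoding.**
>
> 1. Let $W$ be the histogram of the cell messages. Let $\kappa(a+1)$ be the number of shares per position. If $a>m$, output nothing.
> 2. XOR the shares at each position to obtain the fuses. Read every pad $\rho_{e,b,r}$ with $r\ge W(t,b)$.
> 3. For each $e=(t,z)$, compute $o(e)=y_e(P_{W,t})-\sum_b\sum_{W(t,b)\le r<M}\rho_{e,b,r}\,\partial_{b,r}(P_{W,t})$.
> 4. Find the space of all $\omega:\mathbb F^2\to\mathbb F$ with $\sum_e\omega(e)o(e)=0$. Let $C^*$ be the union of their supports.
> 5. If a read failed or $|C^*|>mq$, output nothing. Otherwise list every $d$ with $|\Gamma_d\cap C^*|>q/2$.

### 4.3 Theoretical Analysis of SCMS

**Theorem 2 (Privacy of SCMS).** *For every $d$, the seeder's messages alone are $(\epsilon/3,\,8e^{-\lambda})$-close to their union with the messages of one client holding $d$.*

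**Theorem 3 (Utility of SCMS).** *Suppose all parties follow the protocol. There is an event $\mathsf{Fail}$ of probability at most $e^{-\lambda}/J$ such that:*

1. *Outside $\mathsf{Fail}$, every listed item is held by a client.*
2. *If at most $2400R$ clients take part and at least $300R$ of them hold $d$, then $\Pr[d\text{ is not listed and }\mathsf{Fail}\text{ does not occur}]\le e^{-2\lambda}$.*

*Apart from reading the messages, each algorithm takes time $\mathrm{poly}(L,R,\log J)$.*

## 5. Collusion-Proof Data Collection with Unknown Domain

### 5.1 The Protocol

One sketch handles only $O(R)$ clients. We extend it to $n$ clients by hashing and geometric subsampling.

**Preparation.** The server publishes a universal hash function $h:\mathcal D\to[H]$. There is one SCMS instance for each bucket in $[H]$ and each level $\ell\in\{1,\dots,\lceil\log_2n\rceil\}$. Thus $J=H\lceil\log_2n\rceil$. Messages are tagged with their instance.

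**Phase 1: Seeding.** The seeder seeds every instance independently. For each bucket it also sends an independent $\mathrm{Lap}(\epsilon/6,6R)$ number of counter messages naming that bucket.

**Phase 2: On-device processing.** A client holding $d$ sends one counter message for $h(d)$. It picks level $\ell$ with probability $2^{-\ell}$, and the last level takes the remaining mass. It runs Algorithm 2 in instance $(h(d),\ell)$.

**Phase 3: Shuffling and decoding.** The server decodes every instance. For a listed item $d$, it sets $\hat f(d)$ to the number of counter messages for $h(d)$, minus $6R$. For every other item it sets $\hat f(d)=0$.

### 5.2 Privacy and Utility Analysis

Call an item that occurs *isolated* if no other item that occurs shares its bucket.

**Theorem 4.** *For $n\ge2$, $0<\epsilon\le1$ and $0<\delta\le1/2$, the protocol is $(\epsilon,\delta)$-collusion-proof. If all parties follow it, then for every $h$ the following holds with probability at least $1-n\delta$: only items that occur are listed, and every isolated item with $f(d)\ge1200R$ is listed.*

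Theorem 1 follows by running $k$ copies with $H\approx n^{1+1/k}$. The next result explains why our clients send many messages. It extends the single-message argument of Cheu et al. [14].

**Proposition 1.** *Consider an $(\epsilon,\delta)$-collusion-proof protocol in which a client sends at most $s$ messages, the seeder sends at most $S$, and the server lists at most $n$ items. Suppose any item held by $T\le n$ clients is listed with probability at least $1/2$, and $T\delta\le1/4$. Then*
$$T\big(s\ln(S+s+1)+\epsilon\big)\ \ge\ \ln\frac{2^L-1}{4n}.$$

## 6. Discussion

### 6.1 Security Analysis

**Server and clients.** Privacy does not degrade when other clients collude, deviate or drop out. Accuracy assumes that each participating client sends its complete, well-formed report. A malicious client can spoil any instance that it writes to.

**Seeder.** The seeder receives no client messages, so it has no hashes or frequencies to inspect. It must send fresh noise for each collection and keep its coins from the server. If it fails to do so, there is no DP guarantee.

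**Shuffler.** ESA already trusts the shuffler not to collude with the server, so its operator can also act as the seeder. In a deployment, messages would be encrypted to hide them from the shuffler. Our statistical guarantee concerns the server's view of an ideal shuffle.

### 6.2 Remarks for Implementation

We have not optimized the costs. For fixed $n$, $\epsilon$ and $\delta$, a client sends $\tilde O(L^{13})$ short messages, so the protocol is not practical as it stands. Proposition 1 gives only $\tilde\Omega(L)$.

We also do not settle the question of [5] for robust shuffle privacy [27], where no party is designated and any constant fraction of the parties may be corrupt. Our table depends on the entire noise array $Z$, and we do not know how to generate it from independent contributions.

## 7. Conclusion

One trusted party that only sends noise is enough to discover unknown items with central accuracy, up to a constant factor, in one round of shuffling. The cost is polynomial in the string length, and privacy is statistical even when all other clients collude with the server. The main open problems are to make the cost nearly linear in $L$ and to distribute the seeder.

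## References

[1] B. Jiang, W. Zhang, D. Lu, J. Du, Q. Yan. When focus enhances utility: Target range LDP frequency estimation and unknown item discovery. arXiv:2412.17303.

[2] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.

[3] A. Korolova, K. Kenthapadi, N. Mishra, A. Ntoulas. Releasing search queries and clicks privately. WWW 2009.

[4] S. Vadhan. The complexity of differential privacy. In *Tutorials on the Foundations of Cryptography*, 2017.

[5] V. Balcer, A. Cheu. Separating local & shuffled differential privacy via histograms. arXiv:1911.06879.

[6] T. Murakami, Y. Sei, R. Eriguchi. Augmented shuffle protocols for accurate and robust frequency estimation under differential privacy. arXiv:2504.07362.

[7] T. Murakami, Y. Sei, R. Eriguchi. Augmented shuffle differential privacy protocols for large-domain categorical and key-value data. arXiv:2509.02004.

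[8] B. Ghazi, N. Golowich, R. Kumar, R. Pagh, A. Velingker. On the power of multiple anonymous messages. EUROCRYPT 2021.

[9] A. Cheu, M. Zhilyaev. Differentially private histograms in the shuffle model from fake users. arXiv:2104.02739.

[10] Q. Luo, Y. Wang, K. Yi. Frequency estimation in the shuffle model with almost a single message. arXiv:2111.06833.

[11] N. Bitansky, S. Erabelli, R. Garg, Y. Ishai. Shuffling is universal: Statistical additive randomized encodings for all functions. ePrint 2025/1442.

[12] S. Halevi, Y. Ishai, E. Kushilevitz, T. Rabin. Additive randomized encodings and their applications. CRYPTO 2023.

[13] N. Bitansky, S. Freizeit. Robust additive randomized encodings from IO and pseudo-non-linear codes. ePrint 2024/249.

[14] A. Cheu, A. Smith, J. Ullman, D. Zeber, M. Zhilyaev. Distributed differential privacy via shuffling. EUROCRYPT 2019.

[15] Y. Ishai, E. Kushilevitz, R. Ostrovsky, A. Sahai. Cryptography from anonymity. FOCS 2006.

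[16] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.

[17] V. Guruswami, M. Sudan. Improved decoding of Reed–Solomon and algebraic-geometry codes. IEEE Trans. Inf. Theory, 1999.

[18] Apple Differential Privacy Team. Learning with privacy at scale. 2017.

[19] A. Davidson et al. STAR: Secret sharing for private threshold aggregation reporting. CCS 2022.

[20] A. Shahin Shamsabadi et al. Nebula: Efficient, private and accurate histogram estimation. CCS 2025.

[21] D. Boneh, E. Boyle, H. Corrigan-Gibbs, N. Gilboa, Y. Ishai. Lightweight techniques for private heavy hitters. IEEE S&P 2021.

[22] B. Balle et al. Hash-Prune-Invert: Improved differentially private heavy-hitter detection in the two-server model. ePrint 2024/2024.

[23] A. Beimel, I. Haitner, K. Nissim, U. Stemmer. On the round complexity of the shuffle model. TCC 2020.

[24] A. Shamir. How to share a secret. Commun. ACM, 1979.

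[25] J. Metzner, E. Kapturowski. A general decoding technique applicable to replicated file disagreement location and concatenated code decoding. IEEE Trans. Inf. Theory, 1990.

[26] G. Fanti, V. Pihur, Ú. Erlingsson. Building a RAPPOR with the unknown. PoPETs 2016.

[27] V. Balcer, A. Cheu, M. Joseph, J. Mao. Connecting robust shuffle privacy and pan-privacy. SODA 2021.

## Appendix A. Proofs of Lemmas 1 and 2

**Lemma 1.** Put the shares in random order. Let $U$ be the uniform distribution on strings $x$ of length $\kappa+\kappa'$ with XOR $v\oplus v'$. The ordered shares have density
$$\psi(x)=2\Pr_A\Big[\bigoplus_{i\in A}x_i=v\Big]$$
with respect to $U$, where $A$ is a uniform set of $\kappa$ positions.

Under $U$, each of these XORs is uniform. The XORs for $A$ and $A'$ are independent unless $A'$ is $A$ or its complement. Hence
$$\mathrm{Var}_U\,\psi\le 2\Big/\binom{\kappa+\kappa'}{\kappa}\le2^{1-\kappa}.$$
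The TV distance is at most $\frac12\sqrt{\mathrm{Var}_U\,\psi}\le2^{-\kappa/2}$. ∎

**Lemma 2.** A uniform square matrix over $\mathbb K$ is singular with probability at most $\sum_{i\ge1}|\mathbb K|^{-i}=1/(|\mathbb K|-1)$. Index the rows and columns of the fuse by $0,\dots,r$. After $h$ hits it equals $F=\rho E_{00}+UV^\top$, where $U,V$ are uniform $(r+1)\times h$ matrices.

If $h\le r$, let $I=\{1,\dots,h\}$. Except with probability $2/(|\mathbb K|-1)$, the row submatrices $U_I$ and $V_I$ are both invertible. Then $F_{0I}F_{II}^{-1}F_{I0}=U_0V_0^\top$, and so $\rho=F_{00}-F_{0I}F_{II}^{-1}F_{I0}$.

If $h>r$, condition on the first $r+1$ columns of $U$ being linearly independent. The first $r+1$ hits then sum to a uniform matrix, independent of $\rho$ and of the other hits. ∎

## Appendix B. Proof of Lemma 3

**Part 1.** The space $\mathcal S_a(g)$ is the sum of a polynomial part and one free part for each cell. We compute the image of each part.

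The polynomial part is $\prod_r\mathcal P_{\tau+(a+r)L}$. Since $u_d\mathcal P_D\subseteq\mathcal P_{D+L}$, it maps into the polynomial part of load $a+1$. It also maps onto that part: given a target $c'$, take $c_0=0$ and $c_{r+1}=c'_r-u_dc_r$.

The free part at a cell $e$ consists of the vectors $(c_r(e))_r$ supported on $r<g(e)$.

*Case 1: $e\in\Gamma_d$.* Here $u_d(e)=0$, so (2) is a shift. The image consists of all vectors supported on $r<g(e)-1$.

*Case 2: $e\notin\Gamma_d$.* The image is supported on $r<g(e)$, and it contains every such vector $c'$. To see this, set $c_r=0$ for $r\ge\min\{g(e),m-a\}$. Then solve $c_r=(c'_r-c_{r+1})/u_d(e)$ downwards.

Summing these images proves part 1.

**Part 2.** The two depth maps differ only on $E=\{e\in\Gamma_d:g(e)=1\}$, where they equal $0$ and $1$. So the two spaces can differ only in layer $0$.

For the second map, layer $0$ is the space of all functions. For the first, it is $\mathcal P_{\tau+(a+1)L}+\mathbb K^{\mathbb F^2\setminus E}$. The set $E$ has at most $\tau$ cells, and they lie in distinct rows. Polynomials in $t$ alone of degree less than $\tau$ therefore take arbitrary values on $E$. Hence this layer is also the space of all functions. ∎

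## Appendix C. Proof of Theorem 2

We first record some bounds. We have $\lambda\ge5$ and $\sqrt q\ge mL\ge2500R$. Also $1/\eta\le10R\sqrt q\le q/250$ and $\lambda+\ln q\le q$, which give $M\le q^2$. So there are at most $q^5$ fuses, and the choice of $N$ gives
$$\frac{2q^5}{|\mathbb K|-1}+\frac{q^{q^2}}{|\mathbb K|}\le2q^{q^2-N}\le\frac{e^{-\lambda}}{J}.\tag{3}$$

Let $\mathrm{Pack}(a,Z,c)$ be the pair $(y,F)$ produced by steps 2–4 of Algorithm 1. For a cell $e=(t,z)$ we have $X-d(t)=(X-z)+u_d(e)$. The constraint in step 2 therefore implies
$$\phi_e\big(P_{Z,t}\cdot(X-d(t))\,(X-z)^r\big)=(\pi_dc)_r(e),\qquad0\le r<m-a.\tag{4}$$

**Lemma 4.** *Fix $a<m$, a table $c$ of load $a$, and $Z$ with $W=Z+\mathbf 1_d\le M$. Let $(y,F)\sim\mathrm{Pack}(a,Z,c)$, and let $F'$ come from Algorithm 2. Then $(y,F+F')$ is within TV distance $e^{-\lambda}$ of $\mathrm{Pack}(a+1,W,\pi_dc)$.*

*Proof.* We have $P_{W,t}=P_{Z,t}\cdot(X-d(t))$, so both experiments use the same degree bound in each row. In both, fuse $(e,b,r)$ receives $W(t,b)$ independent hits. It is blown exactly when $r<W(t,b)$.

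In both experiments, replace every blown fuse by an independent uniform matrix. By Lemma 2 and (3), this costs at most $e^{-\lambda}$ in total. We claim that the modified experiments have the same law.

The remaining pads and their fuses have the same law in both and are independent of the $\phi_e$. Condition on them. The pads of the blown fuses now appear only in
$$\phi_e+\sum_b\sum_{r<W(t,b)}\rho_{e,b,r}\,\partial_{b,r}.\tag{5}$$
The common kernel of the functionals $\partial_{b,r}$ with $r<W(t,b)$ is exactly the space of multiples of $P_{W,t}$. So they span the annihilator of that space.

Hence (5) is uniform among the functionals that agree with $\phi_e$ on the multiples of $P_{W,t}$, independently for each $e$. By (4), this restriction is the same in both experiments. ∎

We now prove the theorem. Fix $(a_0,Z)$ and let $W=Z+\mathbf 1_d$. Note that $a_0\le12R<m$ and $W\le M$.

Call $Z$ *good* if $g_Z=1$ on at most $\tau$ cells of $\Gamma_d$. We have $g_Z(e)=1$ exactly when $Z(e)\ge B-1$, so the number of such cells is $\mathrm{Bin}(q,p_1)$. By Hoeffding's inequality, $Z$ is good except with probability $e^{-2\lambda}$.

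For good $Z$, we compare the union $V_d$ with $\mathrm{Seed}(a_0+1,W)$.

- In both, the cell messages have histogram $W$.
- We have $\max\{1,g_Z-\mathbf 1_d\}=g_W$. By Lemma 3(2), $\pi_dc$ is uniform on $\mathcal S_{a_0+1}(g_W)$.
- By Lemma 4, $(y,F+F')$ is therefore within $e^{-\lambda}$ of the pair $(y,F)$ in $\mathrm{Seed}(a_0+1,W)$.
- Addition in $\mathbb K$ is XOR. By Lemma 1 at each position, the mixed shares are within $\Lambda2^{-\kappa/2}\le e^{-\lambda}$ of $\kappa(a_0+2)$ shares of $F+F'$.

Averaging over $(a_0,Z)$, we find that $V_d$ is within TV distance $3e^{-\lambda}$ of $\mathrm{Seed}(a_0+1,Z+\mathbf 1_d)$.

It remains to compare the inputs of $\mathrm{Seed}$. The variables $a_0$ and $a_0+1$ are $(\epsilon/6,e^{-\lambda})$-close. The arrays $Z$ and $Z+\mathbf 1_d$ differ in $q$ independent cells, and
$$\eta\sqrt{2q\lambda}+q\eta(e^\eta-1)\le\frac{\sqrt2\,\epsilon}{10}+\frac{\epsilon^2}{50\lambda}\le\frac\epsilon6,\qquad qe^{-\eta B}\le e^{-\lambda}.$$
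By advanced composition, the arrays are $(\epsilon/6,2e^{-\lambda})$-close.

Post-processing shows that $\mathrm{Seed}(a_0,Z)$ and $\mathrm{Seed}(a_0+1,Z+\mathbf 1_d)$ are $(\epsilon/3,3e^{-\lambda})$-close. Including the TV error raises the additive term to at most $3(1+e^{1/3})e^{-\lambda}\le8e^{-\lambda}$. ∎

## Appendix D. Proof of Theorem 3

Let the clients hold $d_1,\dots,d_s$, and condition on $(a_0,Z)$. The server finds $a=a_0+s$ and $W=Z+\sum_i\mathbf 1_{d_i}$. If $a>m$, it lists nothing. So assume $a\le m$, which gives $W\le M$.

**The decoded layer.** We have $\partial_{b,r}(P_{W,t})=0$ for $r<W(t,b)$. Hence, if all reads succeed, step 3 computes $o(e)=\phi_e(P_{W,t})$. Iterating (4) shows that this is layer $0$ of $\pi_{d_s}\cdots\pi_{d_1}c$. By Lemma 3(1), that layer is uniform on
$$\mathcal V=\mathcal P_{\tau+aL}+\mathbb K^{\mathbb F^2\setminus C},\qquad\text{where } C=\Big\{e:\ \sum_i\mathbf 1_{d_i}(e)\ge g_Z(e)\Big\}.$$

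If $\omega:\mathbb F^2\to\mathbb F$ is not orthogonal to $\mathcal V$, its inner product with this layer is uniform in $\mathbb K$. Let $\mathsf{Fail}$ be the event that a read fails or that one of these inner products is zero. There are $q^{q^2}$ functions $\omega$, so Lemma 2 and (3) give $\Pr[\mathsf{Fail}]\le e^{-\lambda}/J$.

Outside $\mathsf{Fail}$, step 4 finds exactly those $\omega$ that are supported on $C$ and orthogonal to $\mathcal P_{\tau+aL}$.

**Part 1.** Since $g_Z\ge1$, we have $C^*\subseteq C\subseteq\bigcup_i\Gamma_{d_i}$. In particular, $|C^*|\le mq$. The curve of an absent item meets this union in at most $mL\le\sqrt q<q/2$ cells, so that item is not listed.

**Part 2.** Here $a\le2412R\le m$ always holds. The set $C\cap\Gamma_d$ contains every cell of $\Gamma_d$ with $Z(e)\ge B-300R$. The number of these cells is $\mathrm{Bin}(q,p_{300R})$.

The normalizing constant of $\mathrm{Lap}(\eta,B)$ is at most $1+2/\eta\le3/\eta$. Also $300R\le1/\eta\le B$. So each value $B-i$ with $2\le i\le300R$ has probability at least $\eta/(3e)\ge\eta/9$. Therefore
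$$q(p_{300R}-p_1)\ge\frac{299Rq\eta}{9}\ge3\sqrt{q\lambda}.$$
By Hoeffding's inequality, except with probability $e^{-2\lambda}$,
$$|C\cap\Gamma_d|>qp_1+2\sqrt{q\lambda}\ge\tau+aL=:D.$$
The second inequality uses $aL+1\le\sqrt q+1\le\sqrt{q\lambda}$.

On $\Gamma_d$, every member of $\mathcal P_D$ is a polynomial in $t$ of degree less than $D$. Take any $D+1$ cells of $C\cap\Gamma_d$, in rows $t_0,\dots,t_D$. The nonzero weights $\prod_{j\ne i}(t_i-t_j)^{-1}$ annihilate all such polynomials. So, outside $\mathsf{Fail}$, we have $C\cap\Gamma_d\subseteq C^*$. Since $p_1\ge1/2$, this set has more than $q/2$ cells, and $d$ is listed.

**Cost.** All dimensions are polynomial in $q$ and $N$, and $q=O(R^2L^2)$. As usual, we count one draw from $\mathrm{Lap}$ as one step. Everything except step 5 of Algorithm 3 is sampling and linear algebra. Step 5 is list decoding, which applies because $\sqrt{L\cdot mq}\le q^{3/4}<q/2$. ∎

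## Appendix E. Proofs of Theorems 4 and 1

**Theorem 4, privacy.** Fix $h$ and condition on the client's level. The client affects one instance and one counter. These are independent of each other and of all remaining messages.

Theorem 2 covers the instance, and the counter is $(\epsilon/6,e^{-\lambda})$-close to its noise alone. So $V_d$ is $(\epsilon/2,9e^{-\lambda})$-close to the seeder's messages alone. This remains true after averaging over the level. Passing through the seeder's messages, $V_d$ and $V_{d'}$ are $(\epsilon,\,9(1+e^{1/2})e^{-\lambda})$-close. The additive term is less than $\delta$.

**Theorem 4, utility.** Some instance suffers $\mathsf{Fail}$ with probability at most $e^{-\lambda}$. Otherwise, only items that occur are listed.

Let $d$ be isolated with $f(d)\ge1200R$. Choose $\ell\ge1$ such that $2^{-\ell}f(d)\in[600R,1200R)$. This is not the last level. By Chernoff bounds, instance $(h(d),\ell)$ receives between $300R$ and $2400R$ clients, except with probability $e^{-75R}+e^{-200R}$. All of them hold $d$, so Theorem 3 applies. The total failure probability is at most $e^{-\lambda}+3ne^{-2\lambda}\le n\delta$. ∎

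**Theorem 1.** Run $k$ independent copies with parameters $(\epsilon/k,\delta/k)$ and $H=\lceil20n^{1+1/k}\rceil$. Privacy follows by composition. List an item if any copy lists it. Estimate its count by the minimum, over all $k$ copies, of its bucket's counter minus $6R$.

An item that occurs is isolated in no copy with probability at most $(n/H)^k\le1/(20n)$. So with probability at least $1-1/20-n\delta\ge0.9$, every such item is isolated in some copy and the conclusion of Theorem 4 holds in all copies.

Every counter estimate of $d$ is at least $f(d)-6R$. In a copy where $d$ is isolated, it is at most $f(d)+6R$. Listed items therefore have error at most $6R$, and unlisted items have $f(d)<1200R$. Here $R=O(k\log(k/\delta)/\epsilon)$.

A client joins $k$ instances, and there are $O(kn^{1+1/k}\log n)$ instances in all. Since $\log n\le\log(1/\delta)$, the cost bounds follow from Theorem 3. ∎

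## Appendix F. Proof of Proposition 1

Fix the public coins and an item $d_0$. For each multiset $w$ of at most $s$ messages, let $\mu(w)=\Pr[w\subseteq V_{d_0}]$. The measure $\mu$ has total mass at most $K=(S+s+1)^s$.

Let $\nu_d$ be the law of a client's messages on input $d$, and let $A$ be a family of multisets of size at most $s$. Apply Definition 1 to the event that the union contains a member of $A$. This gives $\nu_d(A)\le e^\epsilon\mu(A)+\delta$. It follows that the measure $\min\{\nu_d,e^\epsilon\mu\}$ has mass at least $1-\delta$.

Now let $T$ clients hold $d\ne d_0$, and let the others hold $d_0$. Then
$$\Pr[d\text{ is listed}]\le T\delta+e^{\epsilon T}\sum_{w_1,\dots,w_T}\ \prod_{i=1}^T\mu(w_i)\ \Pr[d\text{ is listed when these clients send }w_1,\dots,w_T].$$
Once the $w_i$ are fixed, the execution does not depend on $d$, and it lists at most $n$ items. Summing over $d\neq d_0$ and averaging over the public coins gives
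$$(2^L-1)\left(\tfrac12-T\delta\right)\le n\,(e^\epsilon K)^T.$$
The claim follows from $T\delta\le1/4$ by taking logarithms. ∎
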